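\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator*{\Liminf}{Lim\,inf}
\newcommand{\R}{\mathbb R}

\title{Higher-Order Sensitivity of Efficient Solution Maps\\
without a Linear Value-to-Decision Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

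\begin{document}
\maketitle

\begin{abstract}
Let $S$ be the efficient solution map of the problem $\min_C f(p,x)$ subject to
$x\in\Omega$, $g(p,x)\in D$. Bao and Cao proved that $S$ is second-order
semi-derivable, with an exact formula, under a linear value-to-decision error
bound. For semialgebraic $\Omega$ and $D$ we show that a H\"older bound with any
exponent $1/\gamma$ is enough, and that it yields derivatives of every order $r$.
The $r$th derivative is a semialgebraic set determined by the arcs that are
feasible and efficient to order $r\gamma$. When efficient decisions approach the
base fiber at a linear rate, $C^{r\gamma}$ data suffice and $C^{r\gamma-1,1}$
data do not. For analytic data the error bound can be omitted. For a generic
smooth objective and a solid semialgebraic ordering cone, we remove the error
bound, the recession conditions, and uniform Henig efficiency together. In that
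case $S$ is semi-derivable of all orders, in every nonzero parameter direction,
at every point with bounded level sets and Robinson-regular constraints. We
apply the results to a portfolio model in which the linear bound fails on faces
of dimension at least four.
\end{abstract}

\section{Introduction}\label{sec:intro}

The sensitivity of the problem $\min_C\{f(p,x):x\in H(p)\}$ can be studied in
objective space, through the marginal map $\Phi$, or in decision space, through
the efficient solution map $S$. The second task needs more information. Near a
smooth minimizer, moving the decision by $t^2$ may change the value only by
$t^4$, which a second-order expansion of $\Phi$ does not detect.

Derivatives of $\Phi$ were computed by Luc, Soleimani-Damaneh, and
Zamani~\cite{LSZ} and by Bao, Khanh, and Tung~\cite{BKT}. The formulas for $S$
in \cite{LSZ} and in Tung~\cite{Tung} use injectivity or strict monotonicity of
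$\nabla_xf$. Bao and Cao~\cite{BC} replaced these assumptions by the case
$\gamma=1$ of the value-to-decision bound
\begin{equation}\tag{VDB$_\gamma$}\label{VDB}
 \dist\bigl(x,S(p)\bigr)^\gamma\le\kappa\,\dist\bigl(f(p,x),\Phi(p)\bigr).
\end{equation}
If $f$ is $C^1$ and $f$, $H$, $\Phi$ are second-order semi-derivable, their main
theorem \cite[Thm.~4.4]{BC} shows that $S$ is second-order semi-derivable in
direction $(d,u)$, with derivative
\begin{equation}\label{eq:BC}
 \bigl\{w\in D^2H(\bar p,\bar x,u)(d):
 \nabla_xf(\bar p,\bar x)w+d^2f(\bar p,\bar x)(d,u)
 \in D^2\Phi(\bar p,\bar y,\bar v)(d)\bigr\}.
\end{equation}
Here $\bar y$, $\bar v$, and $d^2f(\bar p,\bar x)(d,u)$ are the coefficients of
$1$, $t$, and $t^2$ in $f(\bar p+td,\bar x+tu)$. For the structured map
\begin{equation}\label{eq:H}
 H(p)=\{x\in\Omega:g(p,x)\in D\},
\end{equation}
they verify the hypotheses on $H$ and $\Phi$ using, among other assumptions,
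uniform Henig efficiency and two recession conditions \cite[Thm.~5.1]{BC}.

The linear bound excludes even the scalar problem $\min_x(x-p)^2$. Bao and Cao
show that \eqref{eq:BC} can be wrong when $\gamma=2$
\cite[Rem.~4.3, Ex.~4.6]{BC}. We prove that semi-derivability survives for every
$\gamma$, and we find the formula that replaces \eqref{eq:BC}. It is written in
terms of arcs, that is, finite sums of fractional powers of $t$. An arc is
\emph{feasible to order $k$} if it violates the constraints by $o(t^k)$. It is
\emph{minimal} if no other such arc improves its value by a margin proportional
to $t^k$. The set $W_k$ collects the $t^r$-coefficients of the minimal arcs with
prescribed lower terms (Definition~\ref{def:arcs}).

\medskip\noindent\textbf{We make three contributions.}
\begin{enumerate}[label=(C\arabic*),nosep]
\item A \emph{H\"older transfer of every order}, with an exact formula that
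depends on finitely many derivatives of the data (Theorem~\ref{thm:holder}).
Example~\ref{ex:sharp} shows that the smoothness threshold $r\gamma$ is sharp.
Analytic data need no value-to-decision bound (Corollary~\ref{cor:analytic}).
\item A \emph{generic theorem without a value-to-decision bound}, recession
conditions, or Henig efficiency (Theorem~\ref{thm:generic}). One exceptional set
of objectives serves for all points, nonzero directions, and orders.
\item An application to the \emph{portfolio model} of \cite{BC}, where the bound
with $\gamma=2$ follows from the remaining hypotheses and $D^2S$ is described by
a finite system (Corollary~\ref{cor:port} and Proposition~\ref{prop:kkt}).
\end{enumerate}

\medskip
In the next two statements $\Omega$ and $D$ are semialgebraic. A point of
$\gph S$ is called \emph{regular} if level sets are locally bounded there and
$H$ is Robinson metrically regular on the corresponding value fiber. Both
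properties are assumed in \cite[Thm.~5.1]{BC}.

\medskip\noindent\textbf{Theorem A (H\"older transfer).}
\emph{At a regular point, assume uniform Henig efficiency, the localization
condition $(\mathrm L_\sigma)$ of Table~\ref{tab:hyp}, and \eqref{VDB}. Let
$k\ge r\gamma$ be an integer and let $f,g$ be $C^{k\sigma}$. Then $S$ is
semi-derivable of order $r$, and $D^rS=W_k$.}

\medskip\noindent\textbf{Theorem B (generic objectives).}
\emph{Let $C$ be semialgebraic, $e\in\Int C$, and $f,g\in C^\infty$. For a
residual and prevalent set of real functions $h\in C^\infty$, the problem with
objective $f+he$ has the following property. At every regular point, in every
nonzero parameter direction, and for every $r$, the map $S$ is semi-derivable of
order $r$ and $D^rS=W_k$, with an explicit $k$.}

\medskip
The full statements are Theorems~\ref{thm:holder} and~\ref{thm:generic}. The
first recession condition of \cite{BC} implies $(\mathrm L_1)$, and the second
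is never used. Unlike \cite{BC}, Theorems A and B require semialgebraic sets.
This class includes finite unions of polyhedra, second-order cones, and
semidefinite cones. The maps $f$ and $g$ need not be semialgebraic or analytic.

Section~\ref{sec:prelim} collects definitions and earlier work.
Section~\ref{sec:approx} identifies $W_k$ with a limit of approximately
efficient decisions. Sections~\ref{sec:holder} and~\ref{sec:generic} pass from
approximate to exact efficiency and prove Theorems A and B. Applications are in
Section~\ref{sec:app} and closing remarks in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Let $P=\R^s$, $X=\R^m$, and $Y=\R^n$. Let $C\subset Y$ be a closed convex
pointed cone with $C\ne\{0\}$, and let $C^*$ be its positive polar. Put
\[
 \mathcal F(p)=f(p,H(p)),\qquad \Phi(p)=\Min_C\mathcal F(p),\qquad
 S(p)=\{x\in H(p):f(p,x)\in\Phi(p)\}.
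\]
We write $\mathbb B$ for the closed unit ball, $[\cdot]_+$ for the positive
part, and $\dist(x,\emptyset)=\infty$. Given $(\bar p,\bar x)\in\gph S$, set
\[
 \bar y=f(\bar p,\bar x),\qquad
 \Delta_0=\{z\in H(\bar p):f(\bar p,z)=\bar y\}.
\]
Once $d\in P$ is fixed, a subscript $t$ means evaluation at $p=\bar p+td$, as in
$f_t$, $H_t$, and $S_t$.

\begin{definition}[Dini derivatives of order $r$]
Fix an integer $r\ge1$, a direction $d\in P$, and $u_1,\dots,u_{r-1}\in X$. Let
\[
 a(t)=\bar x+tu_1+\dots+t^{r-1}u_{r-1},\qquad \omega_t(x)=t^{-r}\bigl(x-a(t)\bigr).
\]
The upper and lower derivatives are the Painlev\'e--Kuratowski limits
\[
 D^rS=\Limsup_{t\downarrow0}\omega_t(S_t),\qquad
 D^r_\ell S=\Liminf_{t\downarrow0}\omega_t(S_t).
\]
If they agree, $S$ is \emph{semi-derivable of order $r$}.
\end{definition}

Both sets are closed. For $r=2$, $D^rS$ is the set $D^2S(\bar p,\bar x,u_1)(d)$
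of \cite{BC}.

\subsection{Efficiency and stability notions}

\begin{definition}[H\"older value-to-decision bound]
For real $\gamma\ge1$, condition \eqref{VDB} holds at $(\bar p,\bar x)$ if its
inequality is satisfied, with one constant $\kappa$, for all
$(p,x)\in\gph H$ near $(\bar p,\bar x)$.
\end{definition}

The bound in \cite[Def.~2.5]{BC} implies $(\mathrm{VDB}_1)$.

\begin{definition}[Uniform Henig efficiency \cite{BC,BKT,LSZ}]\label{def:UH}
The value $\bar y$ is \emph{uniformly Henig efficient} if some convex cone $K_0$
with $C\setminus\{0\}\subset\Int K_0$ satisfies
$(\mathcal F(p)-y)\cap(-K_0)=\{0\}$ for all $(p,y)\in\gph\Phi$ near
$(\bar p,\bar y)$.
\end{definition}

\begin{definition}[Strict efficiency \cite{Jim}]
A point $z\in S(p)$ is \emph{strictly efficient of order $\sigma$} if there is
$c>0$ with $\dist(f(p,z)-f(p,x),C)\ge c\|x-z\|^\sigma$ for all $x\in H(p)$
near $z$.
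\end{definition}

\subsection{Semialgebraic tools}

We use the following facts from \cite{BCR,vdD}. Sets defined by first-order
formulas with semialgebraic ingredients are semialgebraic (Tarski--Seidenberg).
A semialgebraic set is a finite union of $C^1$ cells. For a semialgebraic subset
of a Euclidean space, having empty interior, measure zero, and positive
codimension are equivalent. If all fibers of a projection of a semialgebraic set
have dimension at most $j$, then the dimension of the set exceeds that of its
image by at most $j$.

\begin{lemma}[Curve selection]\label{lem:curve}
Let $\Theta:(0,\infty)\times X\to[0,\infty)$ be semialgebraic. Suppose that
$t_j\downarrow0$, $v_j\to v$, and $\Theta(t_j,v_j)\to0$. Then there is a
convergent Puiseux series $v(t)$ with $v(t)\to v$ and $\Theta(t,v(t))\to0$ as
$t\downarrow0$.
\end{lemma}

\begin{proof}
The point $(0,v,0)$ lies in $\cl\gph\Theta$. By the Nash curve selection lemma
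\cite[Prop.~8.1.13]{BCR}, there is an analytic curve that passes through this
point at $\tau=0$ and lies in $\gph\Theta$ for $\tau>0$. Its first coordinate is
$t=\tau^i\phi(\tau)$ with $i\ge1$ and $\phi(0)>0$. Hence $\tau$ is an analytic
function of $t^{1/i}$, and we use $t$ as the parameter.
\end{proof}

\subsection{Earlier results and their relation to this paper}

Table~\ref{tab:prior} compares the decision-level results. For scalar programs
with a locally unique solution, first-order directional differentiability under
second-order conditions is classical \cite{BS,RD}. Here $S$ is set-valued, and
solutions may be degenerate to any finite order.

Several of our tools have a long history. Ferrarotti, Fortuna, and
Wilson~\cite{FFW} approximate semianalytic sets by semialgebraic ones using
Taylor polynomials, and Le~\cite{Le} realizes second-order tangent vectors of
analytic sets by curves. Generic Pareto sets were studied by de
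Melo~\cite{deMelo}, Wan~\cite{Wan}, and Lovison and Pecci~\cite{LP}, using
semialgebraic conditions on jets and Kuo's sufficiency criterion~\cite{Kuo}.
Those works stratify the local Pareto optima of one problem, whereas we
differentiate the global efficient set with respect to a parameter. The idea of
gaining codimension at successive jet orders is Tougeron's~\cite{Tou}. Step~2 in
the proof of Theorem~\ref{thm:generic} is related to the generic continuity of
semialgebraic multifunctions~\cite{DP}.

\begin{table}[ht]
\centering\footnotesize
\caption{Decision-level sensitivity results.}\label{tab:prior}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Order & Passage from values to decisions\\
\midrule
Luc et al.~\cite{LSZ} & 1 & strict efficiency and injective $\nabla_xf$\\
Tung~\cite{Tung} & 2 & strictly monotone $\nabla_xf$\\
Bao and Cao~\cite{BC} & 2 & linear error bound\\
Theorem~\ref{thm:holder} & any & H\"older error bound, any exponent\\
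Corollary~\ref{cor:analytic} & any & no bound assumed; analytic data\\
Theorem~\ref{thm:generic} & any & no bound assumed; generic smooth objective\\
\bottomrule
\end{tabular}
\end{table}

\section{Approximate efficiency in the structured setting}\label{sec:approx}

\subsection{Standing setup and hypotheses}\label{sub:setup}

Let $H$ be given by \eqref{eq:H}, where $\Omega\subset X$ and $D\subset\R^q$ are
closed and semialgebraic. The maps $f$ and $g$ are continuous, and they are
$C^1$ near $\{\bar p\}\times\Delta_0$. Conditions (LB) and (RR) of
Table~\ref{tab:hyp}, which are $(A_1)$ and $(A_4)$ of \cite{BC}, are assumed
throughout this section.

\begin{table}[ht]
\centering\footnotesize
\caption{Hypotheses. In the last line, $\sigma$ is a positive integer.}
\label{tab:hyp}
\begin{tabular}{@{}lp{0.85\linewidth}@{}}
\toprule
Tag & Statement\\
\midrule
(LB) & There is $\alpha_0$ with
$\{x\in H(p):f(p,x)\in y-C\}\subset\alpha_0\mathbb B$ for all $(p,y)$ near
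$(\bar p,\bar y)$.\\[2pt]
(RR) & For each $z\in\Delta_0$ there is $\alpha$ with
$\dist(x,H(p))\le\alpha\dist(g(p,x),D)$ for all $(p,x)\in P\times\Omega$ near
$(\bar p,z)$.\\[2pt]
(UH) & The value $\bar y$ is uniformly Henig efficient.\\[2pt]
$(\mathrm L_\sigma)$ & There is a finite set $Z=\{z_1,\dots,z_l\}\subset\Delta_0$,
with $z_1=\bar x$, such that for each $R>0$ some $M>0$ satisfies
$\Phi_t\cap(\bar y+Rt\mathbb B-C)\subset
f_t\bigl(H_t\cap(Z+Mt^{1/\sigma}\mathbb B)\bigr)$ for all small $t>0$.\\
\bottomrule
\end{tabular}
\end{table}

Projecting $x$ onto $\Omega$ and enlarging $\alpha$, we obtain from (RR)
\begin{equation}\label{eq:RR}
 \dist(x,H(p))\le\alpha\bigl(\dist(x,\Omega)+\dist(g(p,x),D)\bigr)
 \qquad\text{for all }(p,x)\text{ near }(\bar p,z).
\end{equation}

We work in one of two cases, each with an auxiliary cone $K$.
\begin{enumerate}[label=(\Roman*)]
\item (UH) holds, and $K$ is a pointed polyhedral cone with
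$C\setminus\{0\}\subset\Int K$ and $K\subset K_0$. To construct $K$, enclose a
compact base of $C$ in a slightly larger polytope of the same hyperplane.
\item $C$ is semialgebraic with nonempty interior, and $K=C$.
\end{enumerate}
Fix $e\in\Int K$ and consider the scalarizing functional of \cite{GW},
\[
 \delta(y)=\min_{\lambda\in\Lambda}\langle\lambda,y\rangle,\qquad
 \Lambda=\{\lambda\in K^*:\langle\lambda,e\rangle=1\}.
\]
It is semialgebraic, superadditive, positively homogeneous, and Lipschitz with
some constant $L_\delta$. Moreover $K=\{\delta\ge0\}$, $\Int K=\{\delta>0\}$,
and $\delta(y+\tau e)=\delta(y)+\tau$. In both cases,
\begin{equation}\label{eq:undom}
 \delta(y-y')\le0\qquad\text{if }(p,y)\in\gph\Phi\text{ is near }(\bar p,\bar y)
 \text{ and }y'\in\mathcal F(p).
\end{equation}

\begin{lemma}[Domination; cf.\ {\cite[Lem.~3.8]{BC}}]\label{lem:dom}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
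\item If $(p_j,y_j)\to(\bar p,\bar y)$, $x_j\in H(p_j)$, and
$f(p_j,x_j)\in y_j-C$, then $(x_j)$ is bounded and its cluster points lie in
$\Delta_0$. In particular, $f(p_j,x_j)\to\bar y$.
\item For $(p,y)$ near $(\bar p,\bar y)$, one has
$\mathcal F(p)\cap(y-C)\subset\Phi(p)+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Boundedness follows from (LB). A cluster point $z$ lies in $H(\bar p)$ and
satisfies $f(\bar p,z)\in\bar y-C$. Since $\bar y$ is efficient,
$f(\bar p,z)=\bar y$.

(b) Let $y'\in\mathcal F(p)\cap(y-C)$. By (LB), the set
$\mathcal F(p)\cap(y'-C)$ is compact. A minimizer over this set of a functional
from $\Int C^*$ belongs to $\Phi(p)$.
\end{proof}

\begin{lemma}[A criterion for localization]\label{lem:loc}
If every $z\in\Delta_0$ is strictly efficient of order $\sigma$, then $\Delta_0$
is finite and $(\mathrm L_\sigma)$ holds for every $d$, with $Z=\Delta_0$. The
hypothesis holds with $\sigma=1$ under condition $(A_5)$ of \cite{BC}, namely
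\[
 \{v\in T(\Omega,z):\nabla_xg(\bar p,z)v\in T(D,g(\bar p,z)),\
 \nabla_xf(\bar p,z)v\in-C\}=\{0\}\qquad(z\in\Delta_0),
\]
where $T$ denotes the contingent cone.
\end{lemma}

\begin{proof}
The set $\Delta_0$ is compact and discrete, hence finite. Let $x\in H_t$ satisfy
$f_t(x)\in\bar y+Rt\mathbb B-C$. For small $t$, Lemma~\ref{lem:dom}(a) places
$x$ near some $z\in\Delta_0$. Since $\dist(g(\bar p,x),D)=O(t)$, condition (RR)
gives $x^\circ\in H(\bar p)$ with $\|x^\circ-x\|=O(t)$. Then
\[
 c\|x^\circ-z\|^\sigma\le\dist(\bar y-f(\bar p,x^\circ),C)=O(t).
\]
Thus $\|x-z\|=O(t^{1/\sigma})$, uniformly in $x$.

If $z$ is not strictly efficient of order one, there are $x_j\to z$ in
$H(\bar p)\setminus\{z\}$ with $\dist(\bar y-f(\bar p,x_j),C)=o(\|x_j-z\|)$. A
cluster point of $(x_j-z)/\|x_j-z\|$ violates $(A_5)$.
\end{proof}

\subsection{A merit function and its polynomial model}\label{sub:model}

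For $x\in H(p)$, set
\[
 \rho(p,x)=\sup_{x'\in H(p)}\delta\bigl(f(p,x)-f(p,x')\bigr)\ge0,\qquad
 \Gamma(p,x)=\Phi(p)\cap\bigl(f(p,x)-C\bigr).
\]
For $K=\R^n_+$, the function $\rho$ is a standard merit function~\cite{TFY}. By
\eqref{eq:undom}, it vanishes on $\gph S$ near $(\bar p,\bar x)$.

\begin{lemma}[Merit function and value residual]\label{lem:merit}
There is $c>0$ such that, for all $(p,x)\in\gph H$ near $(\bar p,\bar x)$, the
set $\Gamma(p,x)$ is nonempty and
\begin{equation}\label{eq:merit}
 \rho(p,x)\le c\sup_{y\in\Gamma(p,x)}\delta\bigl(f(p,x)-y\bigr).
\end{equation}
In case \textup{(I)}, also
$c^{-1}\rho(p,x)\le\dist(f(p,x),\Phi(p))\le c\,\rho(p,x)$.
\end{lemma}

\begin{proof}
Nonemptiness follows from Lemma~\ref{lem:dom}(b). In case (II), a value
$y'\in\mathcal F(p)$ with $\delta(f(p,x)-y')\ge0$ lies in $f(p,x)-C$. Hence
$y'\in y+C$ for some $y\in\Gamma(p,x)$, and
$\delta(f(p,x)-y)\ge\delta(f(p,x)-y')$. This gives \eqref{eq:merit}.

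In case (I), $\delta$ is positive on $C\setminus\{0\}$. So there is $c_1$ with
\begin{equation}\label{eq:coerc}
 \|f(p,x)-y\|\le c_1\delta\bigl(f(p,x)-y\bigr)\le c_1\rho(p,x)
 \qquad(y\in\Gamma(p,x)).
\end{equation}
By \eqref{eq:undom}, $\rho(p,x)\le L_\delta\|f(p,x)-y\|$ for every $y\in\Phi(p)$
near $\bar y$. By Lemma~\ref{lem:dom}(a), this applies to all points of
$\Gamma(p,x)$, and to all efficient values that are closer to $f(p,x)$ than one
of them. These two estimates give all the assertions.
\end{proof}

For the rest of the section, assume $(\mathrm L_\sigma)$. Fix integers $k\ge r$
and $N\ge k\sigma$, and let $f$ and $g$ be $C^N$ near $\{\bar p\}\times Z$. Let
$F_i(t,x)$ and $G_i(t,x)$ be the Taylor polynomials of degree $N$ of $f_t(x)$
and $g_t(x)$ at $(0,z_i)$. For $L,M>0$ define
\begin{align}
 B_i(t)&=z_i+Mt^{1/\sigma}\mathbb B,\qquad
 \pi_i(t,x)=\dist(x,\Omega)+\dist(G_i(t,x),D),\notag\\
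 Q_i(t,x,x')&=\delta\bigl(F_1(t,x)-F_i(t,x')\bigr)-L\pi_i(t,x'),\notag\\
 E(t,x)&=\pi_1(t,x)+\Bigl[\max_{i}\max_{x'\in B_i(t)}Q_i(t,x,x')\Bigr]_+,
 \label{eq:E}\\
 A_k(L,M)&=\Bigl\{w\in X:\liminf_{t\downarrow0,\ w'\to w}
 t^{-k}E\bigl(t,a(t)+t^rw'\bigr)=0\Bigr\}.\notag
\end{align}
The function $E$ is semialgebraic and nonincreasing in $L$. It is Lipschitz in
$x$ near $\bar x$, uniformly for small $t$. For each fixed $M$, Taylor's theorem
and \eqref{eq:RR} give, uniformly in $x\in B_i(t)$,
\begin{equation}\label{eq:taylor}
 \|f_t(x)-F_i(t,x)\|+\|g_t(x)-G_i(t,x)\|=o(t^k),\qquad
 \dist(x,H_t)\le\alpha\pi_i(t,x)+o(t^k).
\end{equation}
In particular, $\pi_i(t,\cdot)=o(t^k)$ on $H_t\cap B_i(t)$.

\begin{lemma}[Accuracy of the model]\label{lem:model}
There is $L_0$ such that, for $L\ge L_0$ and $R>0$, the following statements hold
as $t\downarrow0$, uniformly in $x\in H_t\cap(\bar x+Rt\mathbb B)$.
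\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every $M$, one has $E(t,x)\le\rho_t(x)+o(t^k)$.
\item If $M$ is large enough, depending on $R$, then each $y\in\Gamma_t(x)$
equals $f_t(x')$ for some $i$ and some $x'\in S_t\cap B_i(t)$. Moreover
$\rho_t(x)\le cE(t,x)+o(t^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_f$ be a Lipschitz constant of $f$ near the points $(\bar p,z_i)$, and put
$L_0=\alpha L_\delta L_f$. Given $x'\in B_i(t)$, let $x''$ be a nearest point of
$H_t$. It is close to $z_i$, because $\pi_i\to0$ uniformly on $B_i(t)$. By
\eqref{eq:taylor},
\[
 \delta\bigl(F_1(t,x)-F_i(t,x')\bigr)
 \le\delta\bigl(f_t(x)-f_t(x'')\bigr)+L_0\pi_i(t,x')+o(t^k).
\]
So $Q_i(t,x,x')\le\rho_t(x)+o(t^k)$. Since $\pi_1(t,x)=o(t^k)$, (a) follows.

Since $f_t(x)=\bar y+O(t)$, the first claim in (b) is $(\mathrm L_\sigma)$. For
such a point $x'$, \eqref{eq:taylor} gives
$\delta(f_t(x)-y)=Q_i(t,x,x')+o(t^k)\le E(t,x)+o(t^k)$. Now apply
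\eqref{eq:merit}.
\end{proof}

\subsection{Semi-derivability of approximately efficient decisions}

\begin{definition}[Minimal arcs]\label{def:arcs}
An \emph{arc} is a finite sum $\xi(t)=z+\sum_\vartheta t^\vartheta v_\vartheta$
with $z\in Z$, $v_\vartheta\in X$, and rational exponents
$\vartheta\in[1/\sigma,k]$. Let $\mathcal A_k$ be the set of arcs with
\[
 \dist(\xi(t),\Omega)+\dist\bigl(g_t(\xi(t)),D\bigr)=o(t^k).
\]
An arc $\xi\in\mathcal A_k$ is \emph{minimal} if
\[
 \limsup_{t\downarrow0}t^{-k}\delta\bigl(f_t(\xi(t))-f_t(\eta(t))\bigr)\le0
 \qquad\text{for every }\eta\in\mathcal A_k.
\]
Finally,
\begin{equation}\label{eq:W}
 W_k=\{w\in X:\xi(t)=a(t)+t^rw+o(t^r)\text{ for some minimal }\xi\in\mathcal A_k\}.
\end{equation}
\end{definition}

By \eqref{eq:taylor}, $W_k$ depends on $f$ and $g$ only through their Taylor
polynomials of degree $k\sigma$ at the points $(\bar p,z_i)$. By \eqref{eq:RR},
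every $\xi\in\mathcal A_k$ has a \emph{correction}, meaning points $x_t\in H_t$
with $x_t-\xi(t)=o(t^k)$.

\begin{theorem}[Limit of approximately efficient decisions]\label{thm:approx}
In either case \textup{(I)} or \textup{(II)}, the following are equivalent for
$w\in X$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item There are $t_j\downarrow0$ and $x_j\in H_{t_j}$ with
$\omega_{t_j}(x_j)\to w$ and $\rho_{t_j}(x_j)=o(t_j^k)$.
\item There is $L$ such that $w\in A_k(L,M)$ for all $M$.
\item $w\in W_k$.
\item There are $x_t\in H_t$, for all small $t>0$, with $\omega_t(x_t)\to w$ and
$\rho_t(x_t)=o(t^k)$.
\end{enumerate}
Consequently $W_k$ is semialgebraic, is independent of the admissible $Z$ and
$\sigma$, and is nonincreasing in $k$. Moreover,
\begin{equation}\label{eq:outer}
 D^rS\subset W_k\subset A_k(L,M)\qquad(L\ge L_0,\ M>0).
\end{equation}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). This follows from Lemma~\ref{lem:model}(a), with any
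$L\ge L_0$.

(ii)$\Rightarrow$(iii). We may assume $L\ge L_0$. Choose $R$ such that
$\|a(t)+t^rw-\bar x\|\le(R-1)t$ for small $t$, and choose $M$ as in
Lemma~\ref{lem:model}(b). Apply Lemma~\ref{lem:curve} to
$t^{-k}E(t,a(t)+t^rv)$ to obtain $v(t)\to w$. Let $\xi$ be the arc obtained from
$a(t)+t^rv(t)$ by deleting the terms of exponent greater than $k$. Then
$\omega_t(\xi(t))\to w$, and $E(t,\xi(t))=o(t^k)$ because $E$ is Lipschitz in
$x$. Since $\pi_1\le E$, we have $\xi\in\mathcal A_k$.

A correction $x_t$ of $\xi$ also satisfies $E(t,x_t)=o(t^k)$. Hence
$\rho_t(x_t)=o(t^k)$ by Lemma~\ref{lem:model}(b). If $\eta\in\mathcal A_k$ has
correction $x_t'$, then
\[
 \delta\bigl(f_t(\xi(t))-f_t(\eta(t))\bigr)
 =\delta\bigl(f_t(x_t)-f_t(x_t')\bigr)+o(t^k)\le\rho_t(x_t)+o(t^k).
\]
Thus $\xi$ is minimal.

(iii)$\Rightarrow$(iv). Let $\xi$ be a minimal arc realizing $w$, and let $x_t$
be a correction. Then $\omega_t(x_t)\to w$. Suppose that $\rho_t(x_t)$ is not
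$o(t^k)$. By \eqref{eq:merit} and Lemma~\ref{lem:model}(b), there are
$\varepsilon>0$, an index $i$, a sequence $t_j\downarrow0$, and points
$x_j'=z_i+t_j^{1/\sigma}v_j\in H_{t_j}$, with $(v_j)$ convergent, such that
\[
 \delta\bigl(f_{t_j}(x_{t_j})-f_{t_j}(x_j')\bigr)\ge\varepsilon t_j^k.
\]
By \eqref{eq:taylor}, the semialgebraic function
\[
 \Theta(t,v)=t^{-k}\pi_i(t,z_i+t^{1/\sigma}v)
 +\Bigl[\varepsilon-t^{-k}\delta\bigl(F_1(t,\xi(t))-F_i(t,z_i+t^{1/\sigma}v)\bigr)\Bigr]_+
\]
tends to zero along $(t_j,v_j)$. Take $v(t)$ from Lemma~\ref{lem:curve} and
truncate $z_i+t^{1/\sigma}v(t)$ as before. This gives $\eta\in\mathcal A_k$ with
\[
 \liminf_{t\downarrow0}t^{-k}\delta\bigl(f_t(\xi(t))-f_t(\eta(t))\bigr)\ge\varepsilon,
\]
which contradicts the minimality of $\xi$.

The implication (iv)$\Rightarrow$(i) is immediate. Description (ii) and the
Tarski--Seidenberg theorem show that $W_k$ is semialgebraic. Description (i)
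gives independence, monotonicity, and $D^rS\subset W_k$. The second inclusion in
\eqref{eq:outer} was obtained in the first step.
\end{proof}

Description (ii) is a first-order formula in the Taylor coefficients and the
sets $\Omega$, $D$, $K$. Thus $W_k$ can be computed by quantifier elimination.

\section{Higher-order sensitivity of $S$ under H\"older bounds}\label{sec:holder}

\subsection{The abstract transfer}

In this subsection $H$ and $f$ are arbitrary. Let $U_k$ be the set of $w$ such
that, for \emph{some} sequence $t_j\downarrow0$, there are $x_j$ with
$\omega_{t_j}(x_j)\to w$ and
\begin{equation}\label{eq:res}
 x_j\in H_{t_j}\ \text{ for large }j,\qquad
 \dist\bigl(f_{t_j}(x_j),\Phi_{t_j}\bigr)=o(t_j^k).
\end{equation}
Define $U_k^\ell$ in the same way, with \emph{every} in place of \emph{some}.
The next statement puts the correction argument of \cite{BC} in necessary and
sufficient form.

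\begin{proposition}[Transfer criterion]\label{prop:transfer}
One has $D^r_\ell S=D^rS=U_k$ if and only if both of the following hold:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $U_k=U_k^\ell$;
\item $\dist(x_j,S_{t_j})=o(t_j^r)$ whenever \eqref{eq:res} holds and
$\omega_{t_j}(x_j)$ is bounded.
\end{enumerate}
Condition \textup{(b)} follows from \eqref{VDB} if $k\ge r\gamma$.
\end{proposition}

\begin{proof}
The inclusions $D^r_\ell S\subset D^rS\subset U_k$ and
$D^r_\ell S\subset U_k^\ell\subset U_k$ always hold. Condition (b) gives
$U_k^\ell\subset D^r_\ell S$, so (a) and (b) are sufficient. Conversely, let
$D^r_\ell S=U_k$. Then (a) holds. In (b), every subsequence has a further
subsequence along which $\omega_{t_j}(x_j)\to w\in U_k=D^r_\ell S$. Along it,
$t_j^{-r}\dist(x_j,S_{t_j})\to0$. Finally, \eqref{VDB} and \eqref{eq:res} give
$\dist(x_j,S_{t_j})=o(t_j^{k/\gamma})$.
\end{proof}

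\begin{remark}[The linear case]
Let $r=k=2$. Under the semi-derivability hypotheses of \cite[Thm.~4.4]{BC}, the
second-order expansion of $f$ shows that $U_2$ and $U_2^\ell$ both equal the set
\eqref{eq:BC}. That theorem is therefore the case $\gamma=1$ of
Proposition~\ref{prop:transfer}. When $k>r$, the $o(t^r)$ part of a realizing
sequence affects the residual at order $t^k$, and (a) no longer follows from a
chain rule. Theorem~\ref{thm:approx} supplies it instead.
\end{remark}

\subsection{Semi-derivability of $S$ in the structured setting}

We return to the setup of Section~\ref{sub:setup}, in case (I).

\begin{theorem}[H\"older transfer]\label{thm:holder}
Assume \textup{(LB)}, \textup{(RR)}, \textup{(UH)}, $(\mathrm L_\sigma)$, and
\eqref{VDB}. Let $r\ge1$ and $k\ge r\gamma$ be integers, and let $f$ and $g$ be
$C^{k\sigma}$ near $\{\bar p\}\times Z$. Then, for all $u_1,\dots,u_{r-1}$,
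\begin{equation}\label{eq:main}
 D^rS=D^r_\ell S=W_k.
\end{equation}
In particular, $D^rS$ is a semialgebraic set determined by the Taylor
polynomials of $f$ and $g$ of degree $k\sigma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:merit}, the residual in \eqref{eq:res} may be replaced by
$\rho$. Theorem~\ref{thm:approx} then gives $U_k=U_k^\ell=W_k$. Apply
Proposition~\ref{prop:transfer}.
\end{proof}

By Lemma~\ref{lem:loc}, the case $r=k=2$, $\gamma=\sigma=1$ gives the
semi-derivability in \cite[Thm.~5.1]{BC} for semialgebraic sets and $C^2$ data,
without the second recession condition $(A_6)$.

\begin{corollary}[Analytic data]\label{cor:analytic}
Let $f$ and $g$ be real analytic on $P\times X$. Assume \textup{(LB)},
\textup{(RR)}, \textup{(UH)}, and $(\mathrm L_\sigma)$. For every $r$ there is
$k$ such that \eqref{eq:main} holds for all $u_1,\dots,u_{r-1}$.
\end{corollary}

\begin{proof}
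Define $\tilde\rho_t\le\rho_t$ by restricting the supremum in $\rho_t$ to
$H_t\cap\alpha_0\mathbb B$. Let $O$ be a small closed ball about $\bar x$, and
let $t$ be small. On $H_t\cap O$ the function $\tilde\rho_t$ is continuous and
nonnegative. By (LB), \eqref{eq:undom}, and \eqref{eq:coerc}, it vanishes
exactly on $S_t\cap O$. Put
\[
 \psi(t)=\min\{\tilde\rho_t(x):x\in H_t\cap O,\ \dist(x,S_t\cap O)\ge t^{r+1}\},
\]
with $\psi(t)=1$ if the set is empty. By compactness, $\psi(t)>0$.

The globally subanalytic sets form a polynomially bounded o-minimal
structure~\cite{DM}, and $\psi$ is definable in it. Hence $\psi(t)\ge t^k$ for
some integer $k\ge r$ and all small $t>0$. With Lemma~\ref{lem:merit}, this
gives condition (b) of Proposition~\ref{prop:transfer}. Condition (a) and the
equality $U_k=W_k$ hold as in the preceding proof.
\end{proof}

For $\sigma=1$, neither the smoothness nor the Taylor degree in
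Theorem~\ref{thm:holder} can be lowered.

\begin{example}[Sharpness of the threshold $r\gamma$]\label{ex:sharp}
Fix integers $r\ge1$ and $\gamma\ge2$, and let $k=r\gamma$. Take $P=Y=\R$,
$C=\R_+$, $\Omega=[0,1]^2$, and $D=\R_-$. For an even function
$\theta:\R\to[1,3]$, smooth away from $0$, put $b(p)=\theta(p)p^r$ and
\[
 f(p,x)=x_1^\gamma+x_2,\qquad
 g(p,x)=2\gamma3^{\gamma-1}p^{k-r}\bigl(b(p)-x_1\bigr)-x_2.
\]
Let $\bar p=0$, $\bar x=0$, $d=1$, and $a\equiv0$. Conditions (LB) and (UH) are
clear. Adding $[g(p,x)]_+$ to $x_2$ restores feasibility, which gives (RR).

Let $p>0$ be small, let $x\in H(p)$, and write $b=b(p)$. If $x_1<b$, then
\[
 |x_1-b|^\gamma\le b^\gamma-x_1^\gamma\le\gamma b^{\gamma-1}(b-x_1)\le x_2/2.
\]
If $x_1\ge b$, then $x_1^\gamma-b^\gamma\ge|x_1-b|^\gamma$. In both cases,
\[
 f(p,x)-b^\gamma\ge\tfrac13\bigl(|x_1-b|^\gamma+x_2\bigr).
\]
Hence $S(p)=\{(b,0)\}$. For even $r$ the data are even in $p$. If $p=0$, or if
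$r$ is odd and $p<0$, then $H(p)$ has a componentwise least element $(0,x_2^*)$,
and the value residual is $x_1^\gamma+|x_2-x_2^*|$. Thus \eqref{VDB} and
$(\mathrm L_1)$ hold.

If $\theta$ is constant, the data are polynomial and $D^rS=\{(\theta,0)\}$,
although the Taylor polynomials of degree $k-1$ do not involve $\theta$. If
$\theta(p)=2+\sin\log|p|$ for $p\ne0$, the data are $C^{k-1,1}$ near the origin,
while
\[
 D^rS=[1,3]\times\{0\},\qquad D^r_\ell S=\emptyset.
\]
\end{example}

Analyticity in Corollary~\ref{cor:analytic} cannot be replaced by smoothness.

\begin{example}[A flat objective]\label{ex:flat}
Let $C=\R_+$, $\Omega=[0,1]$, $D=\R_-$, $g(p,x)=x-p^2$, and
$f(p,x)=x\exp(-1/p^2)\sin(1/p)$, with $f(0,x)=0$. The data are $C^\infty$. At
$(0,0)$, conditions (LB), (RR), (UH), and $(\mathrm L_1)$ hold. Take $d=1$ and
$a\equiv0$. Then $S_t=\{0\}$ along one sequence $t\downarrow0$, and
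$S_t=\{t^2\}$ along another. Hence $D^2_\ell S=\emptyset\ne D^2S$.
\end{example}

\section{Higher-order sensitivity of $S$ for generic objectives}\label{sec:generic}

We now show that the behavior in Example~\ref{ex:flat} is exceptional. We work
in case (II), so $K=C$ and $e\in\Int C$.

Give $C^\infty(P\times X)$ the Fr\'echet topology of locally uniform convergence
of all derivatives. Call a closed subset \emph{thin} if there is a
finite-dimensional space $\mathcal P$ of polynomials such that the subset meets
every translate of $\mathcal P$ in a Lebesgue null set. Call a set
\emph{negligible} if it is covered by countably many thin sets. Thin sets are
nowhere dense. The complement of a negligible set is therefore residual, and it
is also prevalent in the sense of \cite{HSY}.

\begin{theorem}[Semi-derivability at every regular point]\label{thm:generic}
Let $\Omega$, $D$, and $C$ be closed semialgebraic sets as above, let
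$e\in\Int C$, and let $f$ and $g$ be $C^\infty$. For every
$h\in C^\infty(P\times X)$ outside a negligible set, the problem with objective
$f+he$ has the following properties at each $(\bar p,\bar x)\in\gph S$ where
\textup{(LB)} and \textup{(RR)} hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The fiber $\Delta_0$ is finite, and $(\mathrm L_\sigma)$ holds for every
$d$, with $Z=\Delta_0$ and $\sigma=2(s+m)+3$.
\item For all $d\ne0$, all $r\ge1$, and all $u_1,\dots,u_{r-1}$,
\[
 D^rS=D^r_\ell S=W_k,\qquad k=2r\bigl(2s+(|\Delta_0|+r-1)m+1\bigr).
\]
\end{enumerate}
\end{theorem}

The constraints are not perturbed, and no parameter values are discarded. The
proof needs a dimension count, a generic growth estimate, and an inner estimate
for $D^r_\ell S$.

\subsection{A dimension count}

\begin{lemma}[Avoiding conditions on jets]\label{lem:avoid}
Let $O\subset\R^\beta$ be open, let $\chi:O\to\R^{n'}$ be smooth, and let
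$\mathcal J$ be a finite-dimensional space. For $b\in O$, let
$T_b:C^\infty(P\times X)\to\mathcal J$ be linear, with $T_bh$ continuous in
$(b,h)$ and smooth in $b$. Suppose that one finite-dimensional space
$\mathcal P$ of polynomials satisfies $T_b\mathcal P=\mathcal J$ for all $b$.

Let $\mathcal B^1,\dots,\mathcal B^{\beta+1}\subset\R^{n'}\times\mathcal J$ be
semialgebraic. Suppose that for each $c\in\R^{n'}$ there are linearly
independent subspaces $V_1,\dots,V_{\beta+1}$ of $\mathcal J$ such that, for
each $j$, the fiber $\mathcal B^j_c$
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item is invariant under translation by $V_i$ for all $i>j$;
\item meets each translate of $V_j$ in a null subset of that translate.
\end{enumerate}
Then the set of $h$ with $(\chi(b),T_bh)\in\mathcal B:=\bigcap_j\mathcal B^j$
for some $b\in O$ is negligible.
\end{lemma}

\begin{proof}
\emph{Codimension.} Fix $c$ and write
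$\mathcal J=V_0\oplus V_1\oplus\dots\oplus V_{\beta+1}$. By (i), membership in
$\mathcal B^j_c$ depends only on the components $0,\dots,j$. Once the components
$0,\dots,j-1$ are fixed, (ii) confines component $j$ to a semialgebraic set of
dimension less than $\dim V_j$. Adding fiber dimensions gives
$\dim\mathcal B_c\le\dim\mathcal J-\beta-1$.

\emph{Parametrization.} Decompose $\mathcal B$ into $C^1$ cells, listing the
coordinates of $\R^{n'}$ first. Each cell has the form
$\{(c,\psi(c,\zeta)):c\in\mathcal M,\ \zeta\in(0,1)^i\}$, where $\mathcal M$ is
a $C^1$ submanifold, $\psi$ is $C^1$, and $i\le\dim\mathcal J-\beta-1$. Using
local $C^1$ retractions onto $\mathcal M$, we cover $\mathcal B$ by countably
many sets of this form in which $\mathcal M$ is open.

\emph{Measure.} Fix $h$ and one such set. Consider the triples
$(b,\zeta,\theta)\in\chi^{-1}(\mathcal M)\times(0,1)^i\times\mathcal P$ with
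\[
 T_b(h+\theta)=\psi(\chi(b),\zeta).
\]
This equation is a submersion in $\theta$. Its solutions therefore form a $C^1$
manifold of dimension $\beta+i+\dim\mathcal P-\dim\mathcal J<\dim\mathcal P$,
whose projection to $\mathcal P$ is null. So the set in the statement meets
$h+\mathcal P$ in a null set.

Finally, $O$ and $\mathcal B$ are countable unions of compact sets. Requiring
$b$ and $(\chi(b),T_bh)$ to lie in given compact pieces defines a closed set of
functions $h$. Each of these sets is thin.
\end{proof}

\subsection{Generic growth and an inner estimate}

\begin{lemma}[Generic strict efficiency]\label{lem:growth}
Let $\sigma_0=2(s+m+1)$. For $h$ outside a negligible set, the problem with
objective $f+he$ has the following property. If $z\in S(p)$ and \eqref{eq:RR}
holds near $(p,z)$, then $z$ is strictly efficient of order $\sigma_0$.
\end{lemma}

\begin{proof}
Write $\hat f=f+he$, and take $b=(p,z)$ and $\beta=s+m$. Let $T_bh$, $F$, and
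$G$ be the Taylor polynomials of degree $\sigma_0$, in the variable $v$, of
$h(p,z+v)$, $\hat f(p,z+v)$, and $g(p,z+v)$. Let $\chi(b)$ consist of $z$ and
the corresponding Taylor coefficients of $f$ and $g$. For a positive integer $L$
and $1\le j\le\beta+1$, set
\[
 \pi(v)=\dist(z+v,\Omega)+\dist(G(v),D),\qquad
 c_j=\liminf_{0\ne v\to0}\frac{L\pi(v)-\delta(F(0)-F(v))}{\|v\|^{2j}}.
\]
The condition $c_j=0$ defines a semialgebraic set $\mathcal B^j$ of
coefficients. Adding $\tau\|v\|^{2j}$ to $T_bh$ adds $\tau$ to $c_j$ and leaves
$c_1,\dots,c_{j-1}$ unchanged. Thus Lemma~\ref{lem:avoid} applies, with
$V_j=\R\|v\|^{2j}$ and $\mathcal P$ the polynomials of degree at most
$\sigma_0$. Outside a negligible set of $h$, for every $L$ and every $(p,z)$,
some $c_j$ is nonzero.

Now let $(p,z)$ be as in the statement. Efficiency gives
$\delta(\hat f(p,z)-\hat f(p,x''))\le0$ for all $x''\in H(p)$. Take for $x''$ a
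point of $H(p)$ nearest to $z+v$. By \eqref{eq:RR}, if $L$ is large then
\[
 \delta(F(0)-F(v))\le L\pi(v)+o(\|v\|^{\sigma_0}).
\]
So all $c_j$ are nonnegative, and one of them is positive. For $x=z+v\in H(p)$
we have $\pi(v)=o(\|v\|^{\sigma_0})$. Hence, for some $c>0$ and all such $x$
near $z$,
\[
 c\|v\|^{\sigma_0}\le-\delta\bigl(\hat f(p,z)-\hat f(p,x)\bigr)
 \le L_\delta\dist\bigl(\hat f(p,z)-\hat f(p,x),C\bigr).\qedhere
\]
\end{proof}

From now on we use the model of Section~\ref{sub:model} with $\sigma=\sigma_0+1$
and $M=1$, and we write $A_k=A_k(L,1)$. For $\varepsilon>0$ and $w\in X$, define
$E_k^{\varepsilon,w}$ by \eqref{eq:E}, with $Q_i(t,x,x')$ replaced by
\[
 Q_i(t,x,x')+\varepsilon t^k\min\{1,\|\omega_t(x')-w\|^2\}.
\]
Set
\[
 I_k=\Bigl\{w:\liminf_{t\downarrow0,\ w'\to w}
 t^{-k}E_k^{\varepsilon,w}\bigl(t,a(t)+t^rw'\bigr)=0
 \text{ for some }\varepsilon>0\Bigr\}.
\]
The added term requires competitors whose rescaled position stays away from $w$
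to lose by a margin of order $t^k$.

\begin{lemma}[Inner estimate]\label{lem:inner}
Under \textup{(LB)}, \textup{(RR)}, and $(\mathrm L_{\sigma_0})$, one has
$\cl I_k\subset D^r_\ell S$.
\end{lemma}

\begin{proof}
Let $w\in I_k$. Lemma~\ref{lem:curve} gives a curve $\xi(t)$ with
$\omega_t(\xi(t))\to w$ and $E_k^{\varepsilon,w}(t,\xi(t))=o(t^k)$. In
particular $\pi_1(t,\xi(t))=o(t^k)$, so there are $x_t\in H_t$ with
$x_t-\xi(t)=o(t^k)$.

Choose a value in $\Gamma_t(x_t)$. By $(\mathrm L_{\sigma_0})$, it is attained
at some $x_t'\in S_t$ within $O(t^{1/\sigma_0})$ of $Z$. Since
$\sigma>\sigma_0$, for small $t$ we have $x_t'\in B_i(t)$ for some $i=i(t)$. As
$f_t(x_t)-f_t(x_t')\in C$, estimate \eqref{eq:taylor} gives
$Q_i(t,\xi(t),x_t')\ge-o(t^k)$. Therefore
\[
 \varepsilon t^k\min\{1,\|\omega_t(x_t')-w\|^2\}
 \le E_k^{\varepsilon,w}(t,\xi(t))+o(t^k)=o(t^k).
\]
Thus $\omega_t(x_t')\to w$, so $w\in D^r_\ell S$. The set $D^r_\ell S$ is
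closed.
\end{proof}

\subsection{Closing the gap between the two estimates}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Discard the negligible set of Lemma~\ref{lem:growth}. Lemma~\ref{lem:loc} then
gives finiteness of $\Delta_0$ and $(\mathrm L_{\sigma_0})$, which implies (a).

For (b), fix positive integers $r$, $l$, and $L$. Let $O$ be the open set of
tuples
\[
 b=(\bar p,d,z_1,\dots,z_l,u_1,\dots,u_{r-1})
\]
with $d\ne0$ and distinct $z_i$. Its dimension is $\beta=2s+(l+r-1)m$. Put
$k_j=2rj$ for $1\le j\le\beta+1$, and let $k=k_{\beta+1}$ and $N=k\sigma$.

Let $T_bh\in\mathcal J$ be the $l$-tuple of Taylor polynomials of degree $N$ of
$h(\bar p+td,x)$ at the points $(0,z_i)$, written in the variables $(t,x-z_i)$.
Here $\mathcal J$ is the space of all $l$-tuples of polynomials of degree at
most $N$. By Hermite interpolation, polynomials of degree at most $l(N+1)$
attain arbitrary $N$-jets at $l$ distinct points. Since $d\ne0$, the map $T_b$
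sends this space of polynomials onto $\mathcal J$.

Let $\chi(b)$ consist of $b$ and the corresponding Taylor coefficients of $f$
and $g$. The sets $A_{k_j}$ and $I_{k_j}$ for the objective $f+he$, with
$\bar x=z_1$, are defined by first-order formulas in $(\chi(b),T_bh)$. These
formulas make sense for arbitrary values of the coefficients. So the condition
\[
 A_{k_j}\not\subset\cl I_{k_j}
\]
defines a semialgebraic set $\mathcal B^j$. Let $V_j\subset\mathcal J$ consist
of the tuples whose first entry is
\[
 t^{k_j-2r}\Bigl(\tau_0\|x-a(t)\|^2+t^r\langle\tau_1,x-a(t)\rangle
 +\tau_2t^{2r}\Bigr),\qquad \tau_0,\tau_2\in\R,\quad\tau_1\in X,
\]
and whose other entries vanish. We verify the hypotheses of
Lemma~\ref{lem:avoid}.

\emph{Step 1: independence and invariance.} The monomials of the bracket, in the
variables $(t,x-z_1)$, have degrees in $[2,2r]$. Those of $V_j$ therefore have
degrees in $[k_j-2r+2,k_j]$. These ranges are disjoint, so the $V_j$ are
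independent. If $i>j$, then $k_i-2r\ge k_j$, so an element of $V_i$ is
$o(t^{k_j})$ uniformly on $B_1(t)$. This ball contains $a(t)+t^rw'$ for bounded
$w'$ and small $t$. Hence adding an element of $V_i$ changes neither $A_{k_j}$
nor $I_{k_j}$.

\emph{Step 2: null sections.} Fix all coefficients, and let $w\in A_{k_j}$. The
polynomial
\[
 \phi_w(t,x)=t^{k_j}\bigl(\|\omega_t(x)-w\|^2-1\bigr)
\]
is the first entry of an element of $V_j$. Adding $\varepsilon>0$ times this
element replaces $F_1$ by $F_1+\varepsilon\phi_we$. At $x=a(t)+t^rw'$, the
resulting change in $Q_i(t,x,x')$ is
\[
 \begin{cases}
 \varepsilon t^{k_j}\bigl(\|w'-w\|^2-\|\omega_t(x')-w\|^2\bigr),&i=1,\\
 \varepsilon t^{k_j}\bigl(\|w'-w\|^2-1\bigr),&i\ne1.
 \end{cases}
\]
Therefore $E_{k_j}^{\varepsilon,w}(t,x)$ for the new coefficients is at most
$E(t,x)+\varepsilon t^{k_j}\|w'-w\|^2$, where $E$ is computed with the old ones.
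So $w$ belongs to the new set $I_{k_j}$, for every $\varepsilon>0$.

On a translate of $V_j$, the section of $\mathcal B^j$ is the countable union,
over open balls $U\subset X$ with rational center and radius, of the
semialgebraic sets on which
\[
 A_{k_j}\cap U\ne\emptyset\quad\text{and}\quad I_{k_j}\cap U=\emptyset.
\]
We have just shown that one can leave such a set by an arbitrarily small move in
$V_j$. Each of these sets thus has empty interior and is null. So is their
union.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:avoid}, and discard the
resulting negligible sets for all $(r,l,L)$. Take any remaining $h$, and any
point and directions as in the theorem. Let $z_1=\bar x,\dots,z_l$ enumerate
$\Delta_0$, and choose an integer $L\ge L_0$. For some $j\le\beta+1$ we have
$A_{k_j}\subset\cl I_{k_j}$. Theorem~\ref{thm:approx} and Lemma~\ref{lem:inner}
now give
\[
 D^r_\ell S\subset D^rS\subset W_k\subset W_{k_j}\subset A_{k_j}
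 \subset\cl I_{k_j}\subset D^r_\ell S.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Multi-objective portfolio optimization}

The model of \cite[Sect.~6.1]{BC} has $C=\R^4_+$ and
\[
 f(p,x)=\bigl(-\mu(p)^\top x,\ x^\top\Sigma(p)x,\ -\varsigma(p)^\top x,\
 \|x-x^0\|^2\bigr).
\]
The polytope $\Omega$ encodes budget and box constraints, while
$g(p,x)=A(p)x-b(p)$ and $D=\R^q_-$. We take the coefficients to be $C^\infty$
and the covariance matrix $\Sigma(p)$ to be positive semidefinite. The result
\cite[Cor.~6.4]{BC} assumes (UH), linear independence of the active gradients,
two recession conditions, and the linear bound. We keep (UH) and weaken linear
independence to (RR). The other three conditions are dropped.

\begin{corollary}[Portfolio derivatives of all orders]\label{cor:port}
Assume \textup{(RR)} and \textup{(UH)} at $(\bar p,\bar x)\in\gph S$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
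\item Conditions $(\mathrm{VDB}_2)$ and $(\mathrm L_2)$ hold. Hence
$D^rS=D^r_\ell S=W_{2r}$ for all $r$ and all directions.
\item If the smallest face of $H(\bar p)$ containing $\bar x$ has dimension at
least four, then $(\mathrm{VDB}_1)$ fails.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Condition (LB) holds because $\Omega$ is compact. Let $x\in H(p)$ and
$x'\in S(p)$, with $(p,f(p,x'))$ near $(\bar p,\bar y)$. Their midpoint $x''$ is
feasible. With $e_4=(0,0,0,1)$, convexity gives
\[
 f(p,x')-f(p,x'')\in\tfrac12\bigl(f(p,x')-f(p,x)\bigr)+\tfrac14\|x-x'\|^2e_4+C.
\]
By \eqref{eq:undom} and superadditivity,
\[
 \tfrac12\delta(e_4)\|x-x'\|^2\le-\delta\bigl(f(p,x')-f(p,x)\bigr)
 \le L_\delta\dist\bigl(f(p,x')-f(p,x),C\bigr),
\]
and $\delta(e_4)>0$. Taking $(p,x')=(\bar p,\bar x)$ shows that
$\Delta_0=\{\bar x\}$ and that $\bar x$ is strictly efficient of order two. So
$(\mathrm L_2)$ holds. Next let $(p,x)$ be near $(\bar p,\bar x)$. By
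Lemma~\ref{lem:dom}, the values that nearly attain $\dist(f(p,x),\Phi(p))$ are
near $\bar y$. Applying the inequality to them gives $(\mathrm{VDB}_2)$. Now use
Theorem~\ref{thm:holder}.

(b) Let $T$ be the direction space of the face. Since $\bar x$ is efficient,
$\nabla_xf(\bar p,\bar x)T\ne\R^4$. Hence some unit vector $v\in T$ satisfies
$\nabla_xf(\bar p,\bar x)v=0$, and $f(\bar p,\bar x+\tau v)=\bar y+O(\tau^2)$.
Under $(\mathrm{VDB}_1)$ there would be points
$x_\tau=\bar x+\tau v+O(\tau^2)$ in $S(\bar p)$. The constraints active at
$\bar x$ are constant along $v$, so $x_\tau-\tau v\in H(\bar p)$ for small
$\tau>0$. Since $f$ is quadratic in $x$,
\[
 f(\bar p,x_\tau)-f(\bar p,x_\tau-\tau v)
 =\tau^2\bigl(0,v^\top\Sigma(\bar p)v,0,1\bigr)+O(\tau^3)\in\Int K.
\]
This contradicts \eqref{eq:undom}.
\end{proof}

Thus the linear bound fails whenever five assets lie strictly between their
bounds and no side constraint is active. In this model, $W_4$ can also be
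written as a finite system. Collect all constraints, including those of
$\Omega$, into $\tilde g_t(x)\le0$, where $\tilde g_t$ is affine. Put
\[
 \mathcal L_t(x,\lambda,\nu)=\langle\lambda,f_t(x)\rangle+\langle\nu,\tilde g_t(x)\rangle.
\]

\begin{proposition}[Explicit second-order formula]\label{prop:kkt}
Under \textup{(RR)} and \textup{(UH)}, a vector $w$ belongs to $D^2S$ if and
only if there are $w_3,w_4\in X$ and polynomials $\lambda(t),\nu(t)$ of degree
at most two with the following properties: $\lambda(0)\in\Int\R^4_+$,
$\nu(t)\ge0$ for small $t>0$, and $\xi(t)=\bar x+tu_1+t^2w+t^3w_3+t^4w_4$
satisfies
\[
 [\tilde g_t(\xi(t))]_+=o(t^4),\qquad
 \langle\nu(t),\tilde g_t(\xi(t))\rangle=o(t^4),\qquad
 \nabla_x\mathcal L_t(\xi(t),\lambda(t),\nu(t))=o(t^2).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:RR} and Hoffman's error bound for $\Omega$, there is $\alpha'$ with
$\dist(x,H_t)\le\alpha'\|[\tilde g_t(x)]_+\|_1$ for $(t,x)$ near $(0,\bar x)$.

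\emph{Sufficiency.} Choose $x_t\in H_t$ with $x_t-\xi(t)=o(t^4)$. Let $x_t'$
minimize $\langle\lambda(t),f_t\rangle$ over $H_t$, so that $x_t'\in S_t$. With
the multipliers $\lambda(t),\nu(t)$ understood, we have
$\mathcal L_t(x_t')\le\langle\lambda(t),f_t(x_t)\rangle=\mathcal L_t(x_t)+o(t^4)$.
Strong convexity then gives
\[
 \lambda_4(t)\|x_t'-x_t\|^2\le o(t^2)\|x_t'-x_t\|+o(t^4).
\]
Hence $x_t'-x_t=o(t^2)$ and $w\in D^2S$.

\emph{Necessity.} Put $\xi_0(t)=\bar x+tu_1+t^2w$, and take
$x_j=\xi_0(t_j)+t_j^2v_j\in S_{t_j}$ with $v_j\to0$. We may assume that all
$x_j$ have the same active set $J$. By \eqref{eq:undom}, the convex sets
$\mathcal F_{t_j}+C$ and $f_{t_j}(x_j)-\Int K$ are disjoint. Separating them, we
find $\lambda^j$ in the polytope $\Lambda\subset\Int\R^4_+$ such that $x_j$
minimizes $\langle\lambda^j,f_{t_j}\rangle$ over $H_{t_j}$. By the error bound,
$x_j$ is an unconstrained local minimizer of
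$\langle\lambda^j,f_{t_j}\rangle+L\|[\tilde g_{t_j}]_+\|_1$, with $L$
independent of $j$. So there is a multiplier $\nu^j$ supported on $J$, with
entries in $[0,L]$.

Consider the following linear system in $(\lambda,\nu,v,\varepsilon)$:
\begin{gather*}
 \lambda\in\Lambda,\qquad 0\le\nu_i\le L\ (i\in J),\qquad \nu_i=0\ (i\notin J),
 \qquad \|v\|_\infty\le\varepsilon\le1,\\
 \|\nabla_x\mathcal L_t(\xi_0(t),\lambda,\nu)\|_\infty\le\varepsilon t^2,\\
 |\tilde g_{t,i}(\xi_0(t)+t^2v)|\le\varepsilon t^4\ (i\in J),\qquad
 \tilde g_{t,i}(\xi_0(t)+t^2v)\le\varepsilon t^4\ (i\notin J).
\end{gather*}
Replace the data by their Taylor polynomials of degree four in $t$. The system
is solvable at $t=t_j$ with $\varepsilon\to0$. For each large $j$, choose a
vertex of its solution polytope that minimizes $\varepsilon$. Along a
subsequence, these vertices are determined by the same nonsingular subsystem.
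By Cramer's rule they are values of one rational function of $t$.

This function is bounded along the subsequence, hence analytic at $0$. Rational
functions have constant sign for small $t>0$, so it solves the system for all
such $t$. Moreover $\varepsilon(0)=0$ and $v(0)=0$. Truncate $\lambda(t)$,
$\nu(t)$, and $v(t)$ at degree two. This preserves the nonnegativity of $\nu(t)$
for small $t>0$. Writing the truncation of $v(t)$ as $tw_3+t^2w_4$ gives the
stated relations.
\end{proof}

\subsection{A quartic example with a circular fiber}

\begin{example}[A nonconvex derivative]
Let $P=\R$, $H(p)=X=\R^3$, $C=\R^2_+$, and
\[
 \varphi(p,x)=(x_1^2+x_2^2-p^4)^2,\qquad f=(\varphi+x_3,\ \varphi-x_3).
\]
Then $S(p)=\{x:x_1^2+x_2^2=p^4\}$ and $\Phi(p)=\{(\tau,-\tau):\tau\in\R\}$. For
$p\ne0$, each efficient value is attained on a circle.

Take $\bar p=0$, $\bar x=0$, $d=1$, $r=2$, and $u_1=0$. Conditions (LB) and (RR)
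are clear. Condition (UH) holds because $f_1+f_2\ge0$, with equality on
$\gph S$. The points $(t^2,0,\tau)$ show that $(\mathrm L_1)$ holds. Moreover,
\[
 \dist(f(p,x),\Phi(p))=\sqrt2\,\varphi(p,x)\ge\sqrt2\,\dist(x,S(p))^4,
\]
which is $(\mathrm{VDB}_4)$. If $x=t^2w+o(t^2)$, then
$\varphi(t,x)=t^8(w_1^2+w_2^2-1)^2+o(t^8)$. Since $W_k=U_k$, we obtain
\[
 W_2=\dots=W_7=\R^3,\qquad D^2S=W_8=\{w:w_1^2+w_2^2=1\}.
\]
Formula \eqref{eq:BC} returns $\R^3$. The correct set first appears at the order
$k=r\gamma$ given by Theorem~\ref{thm:holder}.
\end{example}

\section{Conclusion}\label{sec:concl}

For semialgebraic constraint sets, the exponent in a value-to-decision bound
controls how far the data must be expanded, and any exponent yields
semi-derivability of $S$ for sufficiently smooth data. The underlying fact is
Theorem~\ref{thm:approx}: rescaled decisions that are efficient to order $k$
converge to the set $W_k$. A H\"older bound, analyticity, or genericity of the
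objective then identifies $W_k$ with $D^rS$. We do not know whether the degree
$k\sigma$ is optimal when $\sigma>1$, and we have not tried to minimize the
order in Theorem~\ref{thm:generic}. We also leave open whether Robinson
regularity can be removed from that theorem by perturbing the constraints.

\end{document}
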